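# Robust Performance Analysis With Polynomial Multipliers: A Data-Independent Exponential Error Bound and Its Sharpness

Claude

*Autonomous unpublished manuscript*

*Abstract*—The worst case $H_\infty$ norm of an uncertain linear time-invariant (LTI) system can be bounded by seeking a polynomial multiplier for its Hamiltonian matrix. This paper determines how fast the error of this bound decays with the degree of the multiplier. For robustly stable, strictly proper systems of order $n$ whose data are rational of degree $d$ in the parameters, degree $O(d\,n^7\log(2n)\log(2/\varepsilon))$ guarantees relative error at most $\varepsilon\le1$. This degree is independent of the coefficients, the stability margin, the uncertainty set and the number of parameters. The dependence on $\varepsilon$ is optimal. We exhibit a second-order system, affine in two parameters ranging over a compact convex set, whose error decays exponentially and never vanishes. We also construct second-order systems with quartic dependence on a box for which an exact multiplier needs degree at least proportional to the number of parameters. The upper bounds concern the multiplier degree in the robust linear matrix inequality (LMI), and not the order of a subsequent sum-of-squares relaxation.

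*Index Terms*—Degree bounds, Hamiltonian eigenvalue test, parameter-dependent multipliers, robust linear matrix inequalities (LMIs), robust performance analysis.

## I. INTRODUCTION

Many robustness questions for LTI systems ask whether a matrix $M(\theta)$ stays free of imaginary eigenvalues as the parameter $\theta$ ranges over a set $\Theta$. In stability analysis $M(\theta)$ is the state matrix, and in $H_\infty$ analysis it is a Hamiltonian matrix [5]. The property is certified by a symmetric, possibly indefinite, multiplier $P(\theta)$ that satisfies a Lyapunov inequality. For continuous data on a compact set, a polynomial multiplier exists whenever the property holds [3].

Computation requires two approximations. The degree of $P$ is fixed first, and the resulting robust LMI is then relaxed to a finite one. The second step is well understood. There are asymptotically exact sum-of-squares (SOS) relaxations [14], tests for exactness [13], and a quantitative theory of SOS certificates (see, e.g., [17]). Ebihara, Onishi and Hagiwara [6] drew attention to the first step. They observed that no sufficient degree is known for performance analysis, and they supplied rank conditions that establish exactness after a dual LMI has been solved.

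For robust stability, sufficient degrees are known [7], [18]. In particular, Hermite's criterion gives a bound linear in the system order [7]. These constructions need $M$ and $-M$ to have disjoint spectra, which is never the case for a Hamiltonian matrix. To our knowledge, no data-independent bound has been published on the loss caused by fixing the multiplier degree in performance analysis.

This paper gives such a bound and shows that its rate is optimal. The contributions are as follows.

*1) A Universal Bound on Conservatism:* Let $\gamma^\star$ be the worst case $H_\infty$ norm of a robustly stable, strictly proper system of order $n$ with rational parameter dependence of degree $d$. Let $\gamma_N$ be the best bound certified by a multiplier of degree $N$. We prove
$$\gamma^\star\le\gamma_N\le\bigl(1+6\cdot2^{-N/(2N_1)}\bigr)\gamma^\star\qquad(N\ge3N_1),$$
where $N_1=O(d\,n^7\log(2n))$ depends on nothing else (Theorem 2). The multiplier is given by one formula that serves all systems of order $n$. At the same degree, every finitely supported dual solution contains a parameter that nearly attains or exceeds the tested level, with no rank condition (Corollary 1).

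*2) Impossibility of a Universal Exact Degree:* For a mass-spring-damper system with two parameters in a compact convex set, we prove $\gamma_N/\gamma^\star-1\ge2^{-O(N)}$ for all $N\ge1$ (Theorem 3). For each $N$, the same lower bound holds for a second-order system with quartic dependence on a box of dimension $O(N)$ (Theorem 4). Thus no degree depending only on $n$ and $d$ is exact for performance analysis, whereas degree $(2n-1)d$ is always exact for stability analysis.

The upper bound rests on a counting argument. In a spectrum that is symmetric about the imaginary axis, the side on which an eigenvalue lies can be found by counting the eigenvalues in a wedge to its left. The count can be approximated by a polynomial whose degree is logarithmic in the spectral gap. The constants obtained are large, and the formula is not proposed as a numerical method.

The notation is as follows. We write $\mathrm{He}\{A\}=A+A^T$ and $j=\sqrt{-1}$. The set of real symmetric $n\times n$ matrices is $\mathbf S_n$, and $\lambda(A)$ lists the eigenvalues of $A$ with multiplicity. Degrees are total degrees unless stated otherwise, and "degree $N$" means degree at most $N$. Finally,
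$$h_n:=\lceil\ln(288n^4)\rceil,\qquad\mathcal C:=\{z\in\mathbf C:|\mathrm{Im}\,z|<|\mathrm{Re}\,z|\}.$$

## II. PROBLEM FORMULATION AND FUNDAMENTAL RESULTS

### A. Problem Formulation

Let $\Theta\subset\mathbf R^L$ be any nonempty set, and let $d\ge1$. Matrix functions are called *rational of degree $d$* if their entries are polynomials of degree $d$ divided by one common polynomial $\vartheta$ of degree $d$ that is positive on $\Theta$. A *multiplier* for $M:\Theta\to\mathbf R^{n\times n}$ is a polynomial $P:\mathbf R^L\to\mathbf S_n$ such that
$$\mathrm{He}\{P(\theta)M(\theta)\}\prec0\qquad\forall\theta\in\Theta.\tag{1}$$
Its existence implies that no $M(\theta)$ has an eigenvalue on $j\mathbf R$.

*Problem 1:* Bound the degree of a multiplier in terms of the location of the eigenvalues of $M(\theta)$.

For performance analysis we consider
$$G_\theta(s)=C(\theta)(sI-A(\theta))^{-1}B(\theta),\qquad\gamma^\star:=\sup_{\theta\in\Theta}\|G_\theta\|_\infty,$$
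with any number of inputs and outputs.

*Assumption 1:* The matrices $A,B,C$ are rational of degree $d$, the matrix $A(\theta)\in\mathbf R^{n\times n}$ is Hurwitz for all $\theta\in\Theta$, and $0<\gamma^\star<\infty$.

For $\gamma>0$ put
$$M_\gamma:=\begin{bmatrix}A&\gamma^{-2}BB^T\\-C^TC&-A^T\end{bmatrix}.\tag{2}$$
When $A$ is Hurwitz, $M_\gamma$ has no imaginary eigenvalue if and only if $\|G\|_\infty<\gamma$ [5]. Let $\gamma_N$ be the infimum of those $\gamma$ for which $M_\gamma(\theta)$ has a multiplier of degree $N$. Then $\gamma_N\ge\gamma^\star$.

*Problem 2:* Determine how large $\gamma_N/\gamma^\star$ can be under Assumption 1.

### B. Fundamental Results

The first theorem answers Problem 1. It involves neither the norm of $M$ nor the conditioning of its eigenvectors.

**Theorem 1:** Let $0<\alpha\le\beta$, and put
$$J:=1+\lceil\log_2(\beta/\alpha)\rceil,\qquad N_0:=512\,n^5h_nJ.$$

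i) There is a polynomial map $\mathcal P:\mathbf R^{n\times n}\to\mathbf S_n$ of degree $N_0$ such that $\mathrm{He}\{\mathcal P(M)M\}\prec0$ for every $M$ whose eigenvalues all satisfy
$$|\mathrm{Re}\,\lambda|\ge\alpha,\qquad|\lambda|\le\beta.\tag{3}$$

ii) If $M(\theta)$ is rational of degree $d$ and its eigenvalues satisfy (3) for all $\theta\in\Theta$, then it has a multiplier of degree $dN_0$.

The proof uses three lemmas. The first is a coordinate-free form of Hermite's classical construction, which also underlies [7].

**Lemma 1:** There is a polynomial map $X:\mathbf R^{n\times n}\to\mathbf S_n$ of degree $2n-1$ such that $X(U)\succ0$ and $\mathrm{He}\{X(U)U\}\prec0$ for every Hurwitz matrix $U$.

The second lemma reduces the indefinite problem to a stability problem. Let $\mathcal O_k$ be the set of maps on square matrices of the form
$$S(M)=\sum_{i\le k,\ i\text{ odd}}c_i(M)M^i,\tag{4}$$
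where $c_i$ is a real scalar polynomial of degree $k-i$ in the entries of $M$.

**Lemma 2:** For each $S\in\mathcal O_k$ on $\mathbf R^{n\times n}$, there is a polynomial map $\mathcal P:\mathbf R^{n\times n}\to\mathbf S_n$ of degree $4nk$ such that $\mathrm{He}\{\mathcal P(M)M\}\prec0$ whenever $\lambda(S(M))\subset\mathcal C$.

These two lemmas are proved in the Appendix. The third is the main step and is proved in Section II-C. Call $\mu\in\mathbf C^{2n}$ *admissible* if its entries satisfy (3) and, counted with multiplicity, are invariant under both conjugation and negation.

**Lemma 3:** There is a real polynomial $F(z;\mu_1,\dots,\mu_{2n})$ of degree
$$k_0:=128\,n^4h_nJ,$$
odd in $z$ and symmetric in $\mu$, such that $F(\mu_i;\mu)\in\mathcal C$ for every admissible $\mu$ and every $i$.

*Proof of Theorem 1:* Take $\mu=(\lambda(M),-\lambda(M))$. The coefficient of $z^i$ in $F(z;\mu)$ is a real symmetric polynomial of degree $k_0-i$ in the eigenvalues of $M$. It is therefore a real polynomial of degree $k_0-i$ in the entries of $M$. Substituting $M$ for $z$ gives a map $S\in\mathcal O_{k_0}$.

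Under (3) the vector $\mu$ is admissible, so $\lambda(S(M))\subset\mathcal C$ by the spectral mapping theorem. Lemma 2 gives i), since $4nk_0=N_0$. For ii), take $P(\theta)=\vartheta(\theta)^{N_0}\mathcal P(M(\theta))$. ∎

### C. Counting Eigenvalues in a Wedge

*Proof of Lemma 3:* Put $m=2n$, $\nu=m^2$ and $h=h_n$, so that $e^{-h}\le1/(18m^4)$.

*1) The Wedges:* Let $a_l=2^l\alpha$ for $l=1,\dots,J$, and let $q(z)=\prod_l(z+a_l)$. Note that $a_1=2\alpha$ and $a_J\ge2\beta$, and that $q(z)$ and $q(-z)$ have no common zero. For $z=x+jy$ define
$$\psi(z):=\ln\left|\frac{q(z)}{q(-z)}\right|=\sum_{l=1}^J\operatorname{artanh}\frac{2a_lx}{a_l^2+x^2+y^2}\in[-\infty,\infty].\tag{5}$$
Every summand has the sign of $x$. For $0\le t\le1/2$ let
$$W_t:=\{z:|z|\le2\beta,\ \psi(z)>t\}.$$
These sets have three properties:

a) $W_t$ is invariant under conjugation, and $0\notin W_t$.

b) $[2\alpha,2\beta]\subset W_t$.

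c) If $z\in W_t$, $z'-z\in[0,\infty)$ and $|z'|\le2\beta$, then $z'\in W_t$.

Property a) is clear. For the others, consider first a point with $|z|\le2\beta$ and $x\ge(a_1^2+y^2)^{1/2}$. Then $x\ge|z|/\sqrt2$, and some $l$ satisfies $|z|\le a_l\le2|z|$. The $l$-th summand of (5) is at least $4/(5\sqrt2)>1/2$, so $z\in W_t$. This proves b), and it proves c) when $z'$ lies in this region. In the remaining case of c) we have $0<\mathrm{Re}\,z\le\mathrm{Re}\,z'<(a_1^2+y^2)^{1/2}$. On this range every summand of (5) is nondecreasing in $x$, so c) holds again.

*2) The Count:* For admissible $\mu$, let $n_t(z)$ be the number of indices $k$ with $z-\mu_k\in W_t$. We claim that every entry $\lambda$ of $\mu$ with $\mathrm{Re}\,\lambda>0$ satisfies
$$1\le n_t(\lambda)-n_t(-\lambda)\le m\qquad(0\le t\le1/2).\tag{6}$$
By a), $n_t(-\lambda)=n_t(-\bar\lambda)$. Since $\lambda=-\bar\lambda+2\,\mathrm{Re}\,\lambda$, property c) shows that each index counted for $-\bar\lambda$ is also counted for $\lambda$. Moreover, some index has $\mu_k=-\bar\lambda$. It is counted for $\lambda$ by b), and it is not counted for $-\bar\lambda$ by a). This proves (6).

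*3) The Polynomial:* A polynomial cannot count accurately when a difference $\mu_i-\mu_k$ is close to the boundary of $W_t$. We therefore use weights that select suitable values of $t$ automatically.

Let $\mathcal E=\{1,\dots,m\}^2$, and put $z_\iota=\mu_i-\mu_k$ for $\iota=(i,k)\in\mathcal E$. With $T=4\nu h$, define for $I\subset\mathcal E$
$$w(I):=e^{h(\nu-|I|)^2}\prod_{\iota\in I}q(z_\iota)^T\prod_{\iota\notin I}q(-z_\iota)^T.$$
Let $o_i(I)$ be the number of $k$ with $(i,k)\in I$, and set
$$f_i(\mu):=\sum_{r=0}^{\nu}\Bigl(\sum_{|I|=r}w(I)\Bigr)\Bigl(\sum_{|I|=r}o_i(I)\,w(I)\Bigr).\tag{7}$$
This is a real polynomial of degree $2\nu TJ=k_0$.

Relabeling the entries of $\mu$ relabels the $f_i$ in the same way. In particular, $f_1$ is symmetric in $\mu_2,\dots,\mu_m$, whose power sums equal $\sum_{k=1}^m\mu_k^r-\mu_1^r$. Hence there is a real polynomial $f(z;\mu)$ of degree $k_0$, symmetric in $\mu$, such that $f_i(\mu)=f(\mu_i;\mu)$ for all $i$. We define
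$$F(z;\mu):=f(z;\mu)-f(-z;\mu).$$

*4) The Dominant Terms:* Fix an admissible $\mu$, and put $t_r=(\nu-r)/(2\nu)\in[0,1/2]$. Call $I$ *good* if $I=\{\iota:\psi(z_\iota)>t_{|I|}\}$, and *bad* otherwise.

There is at most one good set of each cardinality $r$. Let $g_r$ be its weight $w(I)$, with $g_r=0$ if there is none. The differences $z_\iota$ are invariant under conjugation, and so are those indexed by a good set. Thus the vector $g=(g_0,\dots,g_\nu)$ is real.

Let $I$ be bad, and write $s=\nu-|I|$, so that $Tt_{|I|}=2hs$. At least one of the following cases occurs.

- Some $\iota\in I$ has $\psi(z_\iota)\le t_{|I|}$. For $I'=I\setminus\{\iota\}$ we obtain $|w(I)|\le e^{hs^2-h(s+1)^2+2hs}|w(I')|$.
- Some $\iota\notin I$ has $\psi(z_\iota)>t_{|I|}$. For $I'=I\cup\{\iota\}$ we obtain $|w(I)|\le e^{hs^2-h(s-1)^2-2hs}|w(I')|$.

In both cases $|w(I)|\le e^{-h}|w(I')|$. Each set $I'$ arises from at most $\nu$ sets $I$. Therefore $w_{\rm b}:=\sum_{I\text{ bad}}|w(I)|$ satisfies
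$$w_{\rm b}\le\nu e^{-h}(w_{\rm b}+\|g\|_1)\le\frac{w_{\rm b}+\|g\|_1}{18m^2}.$$
Since $\|g\|_1\le\sqrt{m^2+1}\,\|g\|_2\le\frac32m\|g\|_2$, it follows that
$$w_{\rm b}\le\frac{\|g\|_2}{6m}.\tag{8}$$
Some $w(I)$ is nonzero, because $q(z)$ and $q(-z)$ never vanish together. Hence $g\ne0$.

*5) The Estimate:* Let $\lambda=\mu_i$ have positive real part, and choose $i'$ with $\mu_{i'}=-\lambda$. For a good set of cardinality $r$,
$$o_i(I)-o_{i'}(I)=d_r:=n_{t_r}(\lambda)-n_{t_r}(-\lambda),$$
and $1\le d_r\le m$ by (6). Thus (7) gives
$$F(\lambda;\mu)=f_i-f_{i'}=\sum_r(g_r+\epsilon_r)(d_rg_r+\epsilon_r'),$$
where $\|\epsilon\|_1\le w_{\rm b}$ and $\|\epsilon'\|_1\le mw_{\rm b}$.

The main term $\sum_rd_rg_r^2$ is real and at least $\|g\|_2^2$. By (8), the remainder has modulus at most
$$2mw_{\rm b}\|g\|_2+mw_{\rm b}^2<\tfrac12\|g\|_2^2.$$
Hence $F(\lambda;\mu)\in\mathcal C$. Entries with negative real part are covered by the oddness of $F$. ∎

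### D. Connections to Sign Approximation and Known Degree Bounds

Polynomials with geometrically spaced zeros, such as $q$, come from Newman's rational approximation of $|x|$ [12]. They were used to combine sign conditions in [2], and multivariate schemes with clustered poles are studied in [4]. They resolve the sign of $\mathrm{Re}\,z$ efficiently in a sector about the real axis, but not near the rest of the imaginary axis. Likewise, the classical matrix sign iteration [8] reaches a degree of order at least $\beta/\alpha$ before it is uniformly accurate on (3). The count (6) avoids this cost by applying $q$ to differences of eigenvalues. The difference between an eigenvalue and its mirror image is real, however lightly damped the eigenvalue is.

Degree bounds independent of the coefficients are also known for the Positivstellensatz [9]. They concern a different certificate, and they depend on the number of variables and on a description of the set. Theorem 1 needs no information about $\Theta$.

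## III. ROBUST $H_\infty$ PERFORMANCE ANALYSIS

### A. A Data-Independent Error Bound

Theorem 1 does not yet answer Problem 2. The ratio $\beta/\alpha$ for $M_\gamma(\theta)$ can be arbitrarily large at a fixed value of $\gamma/\gamma^\star$, for instance when the system has lightly damped poles. The next theorem removes this dependence.

**Theorem 2:** Let $p\ge0$ be an integer, and put $N_1:=2^{12}d\,n^7h_n$.

i) There is a polynomial map $\mathcal P:\mathbf R^{2n\times2n}\to\mathbf S_{2n}$ of degree $2^{11}n^7h_n(2p+3)$ with the following property. If $A\in\mathbf R^{n\times n}$ is Hurwitz, $G(s)=C(sI-A)^{-1}B$, and $\gamma>0$ satisfies $\gamma\ge(1+2^{-p})\|G\|_\infty$, then $\mathrm{He}\{\mathcal P(M_\gamma)M_\gamma\}\prec0$.

ii) Under Assumption 1, $M_\gamma(\theta)$ has a multiplier of degree $(2p+3)N_1$ for every $\gamma\ge(1+2^{-p})\gamma^\star$. Consequently,
$$0\le\frac{\gamma_N}{\gamma^\star}-1\le6\cdot2^{-N/(2N_1)}\qquad(N\ge3N_1).\tag{9}$$

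The idea is to measure the eigenvalues of $M_\gamma$ in a coordinate supplied by the system itself. Let
$$a(s):=\det(sI-A),\qquad b(s):=a(-s)/a(s).$$

**Lemma 4:** If $A$ is Hurwitz, every eigenvalue $\lambda$ of $M_\gamma$ with $\mathrm{Re}\,\lambda\ge0$ satisfies $|b(\lambda)|\le\|G\|_\infty^2/\gamma^2$.

*Proof:* We may assume $a(-\lambda)\ne0$. Let $(v_1,v_2)$ be an eigenvector, and put $w=B^Tv_2$. Then
$$v_1=\gamma^{-2}(\lambda I-A)^{-1}Bw,\qquad v_2=(-\lambda I-A^T)^{-1}C^TCv_1.$$
Hence $w\ne0$ and $\gamma^2w=G(-\lambda)^TG(\lambda)w$.

Since $a(-s)G(-s)$ is a polynomial matrix, both $G(s)$ and $b(s)G(-s)$ are proper and have no poles in the closed right half plane. On $j\mathbf R$ we have $|b|=1$. By the maximum principle, both functions have norm at most $\|G\|_\infty$ at $\lambda$. Thus $\gamma^2|b(\lambda)|\le\|G\|_\infty^2$. ∎

*Proof of Theorem 2:* Put $\varepsilon=2^{-p}$. Let $a_{\rm e}$ and $a_{\rm o}$ be the even and odd parts of $a$, and consider the real odd function
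$$r(s):=\frac{a_{\rm o}(s)}{a_{\rm e}(s)}=\frac{1-b(s)}{1+b(s)}.$$
Under the hypotheses of i), Lemma 4 gives $|b(\lambda)|\le1/(1+2\varepsilon)$ for each eigenvalue of $M_\gamma$ with $\mathrm{Re}\,\lambda\ge0$. Hence $a_{\rm e}(\lambda)\ne0$, and
$$\mathrm{Re}\,r(\lambda)\ge\frac{1-|b(\lambda)|}{1+|b(\lambda)|}\ge\frac\varepsilon2,\qquad|r(\lambda)|\le\frac{1+|b(\lambda)|}{1-|b(\lambda)|}\le\frac2\varepsilon.$$
The spectrum of a real Hamiltonian matrix is invariant under conjugation and negation. Therefore $a_{\rm e}(M_\gamma)$ is nonsingular, and $\lambda(r(M_\gamma))\in\mathbf C^{2n}$ is admissible for $\alpha=\varepsilon/2$ and $\beta=2/\varepsilon$. Take $F$ from Lemma 3 for these values, so that $J=2p+3$.

We now clear denominators. For an arbitrary $M\in\mathbf R^{2n\times2n}$, let $a$ be the characteristic polynomial of its upper left $n\times n$ block, and set
$$\delta:=\det a_{\rm e}(M),\qquad V:=a_{\rm o}(M)\operatorname{adj}a_{\rm e}(M).$$
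The polynomial $\delta$ has degree $2n^2$ in $M$. By the Cayley–Hamilton theorem, the adjugate is a combination of even powers of $M$ with scalar polynomial coefficients, of total degree $n(2n-1)$. Thus $V\in\mathcal O_{2n^2}$, and $r(M)=V/\delta$ when $\delta\neq0$.

For $U\in\mathbf R^{2n\times2n}$ write $F(z;\lambda(U))=\sum_{i\text{ odd}}c_i(U)z^i$, where $c_i$ is a real polynomial of degree $k_0-i$. Then
$$S(M):=\sum_{i\text{ odd}}\delta^{k_0-i}c_i(V/\delta)\,V^i$$
belongs to $\mathcal O_{2n^2k_0}$. At $M=M_\gamma$ its eigenvalues are $\delta^{k_0}F(\mu_i;\mu)$ with $\mu=\lambda(r(M_\gamma))$. They lie in $\mathcal C$, because $\delta$ is real and nonzero. Lemma 2 for size $2n$ gives a map $\mathcal P$ of degree
$$8n\cdot2n^2k_0=2^{11}n^7h_n(2p+3).$$
This proves i).

The matrix $M_\gamma(\theta)$ is rational of degree $2d$, with denominator $\vartheta^2$. Substituting it into $\mathcal P$ and clearing this denominator gives the first assertion of ii). The choice $p=\lfloor(N/N_1-3)/2\rfloor$ gives (9). ∎

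*Remark 1:* No bound of this kind holds for polynomial Lyapunov matrices in the usual bounded real inequality
$$\mathrm{He}\{XA\}+C^TC+\gamma^{-2}XBB^TX\prec0.\tag{10}$$
Take $A=-\theta$, $B=\theta$ and $C=1$ on $[\theta_0,1]$ with $0<\theta_0\le1/2$, so that $\gamma^\star=1$. Then (10) forces $1/2<\theta X(\theta)<2\gamma^2$. For fixed $\gamma$ and fixed degree, this bounds the coefficients of $X$ independently of $\theta_0$. The inequality $\theta_0X(\theta_0)>1/2$ then fails for small $\theta_0$. Inequality (1) behaves better because it is homogeneous in $P$, so that denominators can be absorbed.

### B. Worst Case Extraction Without a Rank Condition

Theorem 2 holds for every set $\Theta$, and so it applies to the support of a dual solution.

**Corollary 1:** Suppose that Assumption 1 holds, $\Theta$ is compact, $\gamma>0$ and $N\ge(2p+3)N_1$. Exactly one of the following is true.

i) $M_\gamma(\theta)$ has a multiplier of degree $N$.

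ii) There is a finite nonempty family of points $\theta^{(k)}\in\Theta$ and nonzero matrices $H_k\succeq0$ such that, for every monomial $f$ of degree at most $N$,
$$\sum_kf(\theta^{(k)})\,\mathrm{He}\{M_\gamma(\theta^{(k)})H_k\}=0.\tag{11}$$

Moreover, every family as in ii) contains a point with $\|G_{\theta^{(k)}}\|_\infty>\gamma/(1+2^{-p})$.

*Proof:* Equation (11) implies
$$\sum_k\operatorname{trace}\bigl(H_k\,\mathrm{He}\{P(\theta^{(k)})M_\gamma(\theta^{(k)})\}\bigr)=0$$
for every symmetric $P$ of degree $N$. Hence no such $P$ satisfies (1) at all the points $\theta^{(k)}$. This excludes i). It also proves the last assertion, since otherwise the polynomial constructed in Theorem 2 would satisfy (1) at all these points.

Suppose that ii) fails. The tuples $(f(\theta)\mathrm{He}\{M_\gamma(\theta)vv^T\})_f$ with $\theta\in\Theta$ and $\|v\|=1$ form a compact set whose convex hull omits zero. A strictly separating linear functional supplies the coefficients of a multiplier. ∎

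For affine dependence of $M$ on one parameter, the block-Hankel dual solutions in [6, Corollary 1] have the form (11), with the eigenvalues of the matrix $\Omega$ there as the points $\theta^{(k)}$. The rank condition of [6] ensures that all these points violate the specification. Corollary 1 ensures, at sufficient degree and without that condition, that at least one of them nearly does.

## IV. SHARPNESS OF THE ERROR BOUND

Both lower bounds use the system
$$G(s)=\frac{g}{s^2+cs+\kappa},\qquad A=\begin{bmatrix}0&1\\-\kappa&-c\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}g&0\end{bmatrix}.\tag{12}$$
Its denominator satisfies
$$|a(j\omega)|^2=\omega^4+(c^2-2\kappa)\omega^2+\kappa^2.\tag{13}$$

### A. Affine Dependence on Two Uncertain Parameters

Let $c=2$ and $\kappa\ge1$. By (13), the minimum of $|a(j\omega)|$ over $\omega$ is
$$\varphi(\kappa):=\begin{cases}\kappa,&\kappa\le2,\\2\sqrt{\kappa-1},&\kappa\ge2.\end{cases}$$
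This function is concave, so the set
$$\Theta_\star:=\{(\kappa,g):1\le\kappa\le4,\ 0\le g\le\varphi(\kappa)\}$$
is compact and convex.

**Theorem 3:** For (12) with $c=2$ and $\theta=(\kappa,g)\in\Theta_\star$, we have $\gamma^\star=1$ and
$$\gamma_N\ge1+2^{-54N-815}\qquad\text{for every }N\ge0.$$

The obstruction lies at $(\kappa,g)=(2,2)$, where the peak of the frequency response leaves $\omega=0$. We examine it through the substitution
$$\kappa=1+(1+x)^2,\qquad g=2(1+x)+x^2y,\qquad|x|,|y|\le\tfrac12.\tag{14}$$
Here $0<g\le\kappa\le13/4$. Furthermore,
$$(\kappa,g)\in\Theta_\star\quad\text{if }x\le0\text{ or }y\le0.\tag{15}$$
Indeed, $x\le0$ gives $\varphi(\kappa)=\kappa$, and $y\le0$ gives $g\le2\sqrt{\kappa-1}\le\varphi(\kappa)$.

Thus three of the four quadrants are available. For $\xi>0$ and an integer $K\ge0$, we sample them on the grid
$$\mathcal G:=\{(\sigma\,512^k\xi,\ \tau\,512^l\xi):0\le k,l\le K,\ \sigma,\tau=\pm1,\ (\sigma,\tau)\ne(1,1)\}.$$

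**Lemma 5:** There is a linear functional $\Lambda$ on the real polynomials of degree $K$ in each of $x$ and $y$ with the following property. If $f\ne0$ and one of $f$, $xf$, $yf$, $xyf$ is nonnegative on $\mathcal G$, then $\Lambda(f)>0$.

The proof is in the Appendix. The lemma is a quantitative form of the fan obstruction of real algebraic geometry [1]. The same three-quadrant configuration underlies the lower bounds for intersections of halfspaces in [11] and [15].

**Lemma 6:** Let $K\ge30$, $512^K\xi\le1/2$ and $1<\gamma\le1+\xi^3/4$. Let $M(x,y)$ be the matrix (2) for (12) and (14) with $c=2$. Then there is no symmetric polynomial matrix $P(x,y)$, of degree $K-30$ in each variable, for which $Q:=-\mathrm{He}\{PM\}$ is positive semidefinite and nonzero at every point of $\mathcal G$.

*Proof:* The characteristic polynomial of $M$ is
$$a(s)a(-s)-g^2/\gamma^2=(s^2+u)^2-v,$$
where
$$u:=x(2+x),\qquad v:=g^2/\gamma^2-4(1+x)^2.$$
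Hence $E:=M^2+uI$ satisfies $E^2=vI$. We claim that, for every symmetric $P$,
$$\begin{aligned}&(uE-vI)^TQ(uE-vI)+u\,(ME)^TQ(ME)\\&\qquad+v(u^2-v)\,Q+uv\,M^TQM=0.\end{aligned}\tag{16}$$

To verify this, let $\mathsf r$ and $\mathsf l$ be the commuting operators of right multiplication by $M$ and left multiplication by $M^T$. Put $\mathsf R=\mathsf r^2+u$ and $\mathsf L=\mathsf l^2+u$, so that $\mathsf R^2=\mathsf L^2=v$. The left side of (16) equals $u\mathsf DQ$, where
$$\mathsf D:=(u+\mathsf{rl})(v+\mathsf{RL})-v(\mathsf R+\mathsf L)=-\tfrac12(\mathsf r-\mathsf l)^2(v+\mathsf{RL}).$$
The second expression follows from $(\mathsf r-\mathsf l)^2=\mathsf R+\mathsf L-2(u+\mathsf{rl})$. Now $Q=-(\mathsf r+\mathsf l)P$, and
$$(\mathsf r+\mathsf l)(\mathsf r-\mathsf l)(v+\mathsf{RL})=(\mathsf R-\mathsf L)(v+\mathsf{RL})=0.$$
This proves (16).

Suppose that $P$ is as in the statement, and let $f_0,\dots,f_3$ be the traces of the four terms in (16). In each variable, $u$ has degree 2, $M$ and $v$ have degree 4, $E$ has degree 8, and $Q$ has degree $K-26$. Every $f_i$ therefore has degree $K$ in each variable.

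On $\mathcal G$ the sign of $u$ is that of $x$. The sign of $v$ is that of
$$g-2\gamma(1+x)=x^2y-2(\gamma-1)(1+x).$$
This is the sign of $y$, because $|x^2y|\ge\xi^3$ and $2(\gamma-1)(1+x)\le3\xi^3/4$. Also $u^2-v=\kappa^2-g^2/\gamma^2>0$.

It follows that $f_0$, $xf_1$, $yf_2$ and $xyf_3$ are nonnegative on $\mathcal G$, and that $f_2\ne0$. Lemma 5 gives $\Lambda(f_0+f_1+f_2+f_3)>0$, which contradicts (16). ∎

*Proof of Theorem 3:* We have $\|G_\theta\|_\infty=g/\varphi(\kappa)$. Thus $\gamma^\star=1$, this value is attained, and no multiplier exists for $\gamma\le1$.

Take $K=2N+30$ and $\xi=2^{-9K-1}$. Under (14), a multiplier of degree $N$ becomes a polynomial of degree $2N$ in each of $x$ and $y$. By (15) it satisfies (1) on $\mathcal G$. Lemma 6 rules this out for $1<\gamma\le1+\xi^3/4$, and $\xi^3/4=2^{-54N-815}$. ∎

### B. Polynomial Dependence on Many Uncertain Parameters

The uncertainty sets in [6] are boxes. The next theorem shows that restricting attention to boxes does not improve the rate, as long as the number of parameters is free and polynomial dependence is allowed.

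**Theorem 4:** There is an absolute constant $C_0$ with the following property. For each $N\ge1$ there is a system (12) on $\Theta=[-1,1]^L$, with $L\le C_0N$ and with $\kappa,c,g$ polynomials of degree 4, that satisfies Assumption 1 and
$$\gamma^\star=1,\qquad\gamma_N\ge1+2^{-C_0N}.$$

We encode $\mathcal G$ in the vertices of the box. The encoding must not give a low-degree multiplier any additional information. For this we use the moment-matching construction of Sherstov [16], combined with the symmetrization of Minsky and Papert [11]. The Appendix proves the version we need.

**Lemma 7:** Let $N\ge1$, $R\ge2$ and $\ell\ge N$ be integers with $4R^2D^3\le2^\ell$, where $D=\sum_{i\le N}\binom\ell i$. There is an affine function $Z:\mathbf R^{2\ell+1}\to\mathbf R$ with integer coefficients such that:

i) $|Z|\le(\ell+1)R$ on $[0,1]^{2\ell+1}$.

ii) For each integer $z$ with $|z|<R$, there is a probability distribution on $\{b\in\{0,1\}^{2\ell+1}:Z(b)=z\}$. Under these distributions, the mean of any polynomial of degree $r\le N$ is a polynomial of degree $r$ in $z$.

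*Proof of Theorem 4:* By an affine change of parameters, we may work on $[0,1]^L$. Put $K=3N+30$ and $R=512^{2K}$. Since $D\le(e\ell/N)^N$, Lemma 7 applies with $\ell$ equal to a sufficiently large absolute multiple of $N$. Let $L=5(2\ell+1)$, and let $Z_1,\dots,Z_5$ be copies of $Z$ on five disjoint blocks of parameters.

*1) The System:* Put $\xi=1/(2(\ell+1)R)$, $x=\xi Z_1$ and $y=\xi Z_2$. Then $|x|,|y|\le1/2$ on the box. Define $\kappa$ and $g$ by (14), and introduce the nonnegative quartic
$$\begin{aligned}\pi(\theta):={}&\sum_i\theta_i(1-\theta_i)+(Z_1Z_3-512^K)^2+(Z_2Z_4-512^K)^2\\&+\bigl((Z_1+1)(Z_2+1)-7Z_5\bigr)^2.\end{aligned}$$

Suppose $\pi(\theta)=0$. Then $\theta$ is a vertex and all $Z_i$ are integers. Hence $|Z_1|$ and $|Z_2|$ are powers of 2, and 7 divides $Z_1+1$ or $Z_2+1$. No power of 2 is congruent to $-1$ modulo 7, so $Z_1<0$ or $Z_2<0$.

Thus $\pi$ is positive on the compact part of the box where $x\ge0$ and $y\ge0$. Choose $\rho>0$ with $\rho\pi\ge1$ there, and set $c=2+\rho\pi$.

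*2) Its Worst Case Norm:* The system is stable on the box, since $c,\kappa>0$. If $x,y\ge0$, then $c^2\ge9>2\kappa$, and (13) gives $|a(j\omega)|\ge\kappa\ge g$. Otherwise (13), (15) and $c\ge2$ give $|a(j\omega)|\ge\varphi(\kappa)\ge g$. Therefore $\gamma^\star\le1$.

The affine function $x$ takes both signs, so it vanishes at some point of the box. There $G_\theta(0)=1$. Hence $\gamma^\star=1$, and no multiplier exists for $\gamma\le1$.

*3) Averaging a Multiplier:* Suppose that $P(\theta)$ is a multiplier of degree $N$ for some $1<\gamma\le1+\xi^3/4$. For $(x,y)\in\mathcal G$ put
$$z_1=\frac x\xi,\quad z_2=\frac y\xi,\quad z_3=\frac{512^K}{z_1},\quad z_4=\frac{512^K}{z_2},\quad z_5=\frac{(z_1+1)(z_2+1)}7.$$
These are integers of modulus less than $R$. For $z_5$, integrality holds because $512\equiv1\pmod7$ and one of $z_1,z_2$ is negative.

Draw the five blocks of $\theta$ independently from the distributions of Lemma 7 for $z_1,\dots,z_5$. Every outcome has $\pi(\theta)=0$, so $M_\gamma(\theta)$ equals the matrix $M(x,y)$ of Lemma 6. The mean $\bar P(x,y)$ of $P(\theta)$ therefore satisfies $\mathrm{He}\{\bar PM\}\prec0$ on $\mathcal G$.

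Apply Lemma 7 to each monomial of $P$, block by block. It shows that $\bar P$ is a polynomial of degree $N$ in $z_1,\dots,z_5$. It is thus a Laurent polynomial in $x$ and $y$ with all exponents in $[-N,N]$. Consequently $(xy)^{2N}\bar P$ is a polynomial of degree $3N=K-30$ in each variable, and it satisfies the same strict inequality on $\mathcal G$. This contradicts Lemma 6.

We conclude that $\gamma_N\ge1+\xi^3/4$. Both $L$ and $\log_2(4/\xi^3)$ are $O(N)$, which completes the proof. ∎

Combining the upper and lower bounds gives the answer to Problem 2.

**Corollary 2:** Fix $n\ge2$ and $d\ge1$. There are constants $c_1,c_2>0$ such that, for all sufficiently large $N$,
$$2^{-c_1N}\le\sup\left(\frac{\gamma_N}{\gamma^\star}-1\right)\le2^{-c_2N}.$$
The supremum is over all $L$, all $\Theta\subset\mathbf R^L$ and all systems satisfying Assumption 1. For $d\ge4$, the statement remains true when $\Theta$ is restricted to boxes.

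*Proof:* The upper bound is (9). For $n=2$ the lower bounds are Theorems 3 and 4. For $n>2$, append stable states that are decoupled from the input, the output and the other states. After a permutation, $M_\gamma$ is block diagonal. A principal submatrix of any multiplier is then a multiplier for the second-order system. ∎

*Remark 2:*

1) Robust stability behaves differently. By Lemma 1, a Hurwitz matrix function $A(\theta)$ that is rational of degree $d$ has a multiplier of degree $(2n-1)d$ on any set.

2) Order two is the smallest at which exactness can fail at all degrees. For $n=1$ and $\gamma>\|G\|_\infty$, the matrix $M_\gamma^2$ is a positive multiple of $I$, and $P=-\mathrm{He}\{M_\gamma\}$ satisfies the inequality in (1).

3) The lower bounds also hold for rational Lyapunov matrices in (10). Let $X=Y/\eta$ solve (10), where $Y$ and the scalar $\eta>0$ are polynomials of degree $N$. Put
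$$P=\begin{bmatrix}2Y&-\eta I\\-\eta I&0\end{bmatrix},$$
and let $\mathcal R$ be the left side of (10). The quadratic form of $-\mathrm{He}\{PM_\gamma\}$ at $(v_1,v_2)$ is
$$2\eta\bigl(-v_1^T\mathcal Rv_1+\gamma^{-2}\|B^T(v_2-Xv_1)\|^2\bigr).$$
It is positive semidefinite and nonzero. This property survives averaging, and it is all that Lemma 6 requires.

4) The lower bounds apply to every relaxation that produces a multiplier of degree $N$, including scaling methods [10] and SOS methods [14]. Conversely, for polynomial data on a box, the multiplier of Theorem 2 is certified by the relaxations of [14] at some order. We do not bound that order.

## V. CONCLUSION

For robustly stable, strictly proper systems of fixed order $n\ge2$ and fixed degree of parameter dependence, the worst case conservatism of a multiplier of degree $N$ is $2^{-\Theta(N)}$. The degree needed for each additional bit of accuracy is polynomial in $n$, and it is independent of the coefficients and of the uncertainty set. Exactness cannot be guaranteed from $n$ and $d$ alone, which explains the need for a posteriori tests such as those of [6].

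Two questions remain open. The power $n^7$ is unlikely to be optimal. Also, Theorem 4 uses quartic dependence, and we do not know whether affine systems of fixed order on boxes admit an exact degree independent of the number of parameters.

## APPENDIX

*Proof of Lemma 1:* Let $\chi(s)=\det(sI-U)$. The polynomial $\chi(s)\chi(t)-\chi(-s)\chi(-t)$ vanishes at $t=-s$, so it equals $(s+t)\sum_{i,k}\chi_{ik}s^it^k$ with $\chi_{ik}=\chi_{ki}$. Put
$$X(U)=\sum_{i,k}\chi_{ik}(U^T)^iU^k.$$
Since $\chi$ is homogeneous of degree $n$ in $(s,U)$, the map $X$ has degree $2n-1$. The Cayley–Hamilton theorem gives
$$\mathrm{He}\{X(U)U\}=-\chi(-U)^T\chi(-U).$$
If $U$ is Hurwitz, then $\chi(-U)$ is nonsingular and the right side is negative definite. Lyapunov's theorem gives $X(U)\succ0$. ∎

*Proof of Lemma 2:* Write $S=S(M)$, $X=X(-S^2)$ and $Y=\mathrm{He}\{XS\}$. If $\lambda(S)\subset\mathcal C$, then $-S^2$ is Hurwitz. By Lemma 1,
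$$\mathrm{He}\{YS\}=\mathrm{He}\{XS^2\}+2S^TXS\succ0.$$
For odd $i$ the matrix
$$Y_i:=\sum_{r=0}^{i-1}(-M^T)^rYM^{i-1-r}$$
is symmetric, and telescoping gives $\mathrm{He}\{Y_iM\}=\mathrm{He}\{YM^i\}$. With the coefficients in (4), set $\mathcal P=-\sum_ic_iY_i$. Then $\mathrm{He}\{\mathcal PM\}=-\mathrm{He}\{YS\}\prec0$. The degree of $\mathcal P$ is at most $2k(2n-1)+k+(k-1)<4nk$. ∎

*Proof of Lemma 5:* Let $\eta=512^{-1/2}<1/21$. For $f=\sum f_{ir}x^iy^r$ put
$$b_{ir}:=f_{ir}\,\xi^{i+r}\eta^{-i^2-r^2},\qquad\Lambda(f):=\sum_{i,r}b_{ir}.$$
For $0\le k,l\le K$ we have
$$\eta^{k^2+l^2}f(\sigma512^k\xi,\tau512^l\xi)=\sum_{i,r}\sigma^i\tau^rb_{ir}\,\eta^{(k-i)^2+(l-r)^2}.\tag{17}$$
Let $\rho_{kl}$ be the sum of the moduli of the terms with $(i,r)\ne(k,l)$. Since $\sum_{i\in\mathbf Z}\eta^{i^2}\le1.1$, we obtain $\sum_{k,l}\rho_{kl}\le0.21\|b\|_1$.

Suppose that $x^sy^tf\ge0$ on $\mathcal G$, with $s,t\in\{0,1\}$, and fix $(k,l)$. The three numbers $\sigma^{k+s}\tau^{l+t}$ with $(\sigma,\tau)\ne(1,1)$ have product 1, so one of them equals 1. For that choice of signs, multiplying (17) by $\sigma^s\tau^t$ gives $0\le b_{kl}+\rho_{kl}$. Hence $b_{kl}\ge|b_{kl}|-2\rho_{kl}$. Summation gives $\Lambda(f)\ge0.58\|b\|_1>0$. ∎

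*Proof of Lemma 7:* Choose $w_0,\dots,w_\ell$ independently and uniformly in $\{0,\dots,R-1\}$. For $b\in\{0,1\}^\ell$ put $W(b)=w_0+\sum_iw_ib_i$. Modulo $R$, the values $W(b)$ are uniform and pairwise independent.

Let $v(b)\in\{\pm1\}^D$ list the products $\prod_{i\in I}(1-2b_i)$ with $|I|\le N$, starting with the constant 1. For each residue $s$ modulo $R$ define
$$\Gamma_s:=R\,2^{-\ell}\sum_{W(b)\equiv s}v(b)v(b)^T.$$
The mean of $\Gamma_s$ is the identity, and each entry has variance at most $R2^{-\ell}$. The mean of $\sum_s\|\Gamma_s-I\|_F^2$ is thus at most $R^2D^22^{-\ell}\le1/(4D)$. Fix weights for which $\|\Gamma_s-I\|\le1/(2\sqrt D)$ for every $s$.

Let $e_1$ be the first unit vector, and put $c_s=\Gamma_s^{-1}e_1$. Then $\|c_s-e_1\|\le1/\sqrt D$, and so $v(b)^Tc_s\ge0$ for all $b$. Give each $b$ with $W(b)\equiv s$ the mass $R2^{-\ell}v(b)^Tc_s$. The integral of $v$ is $\Gamma_sc_s=e_1$. Thus the masses form a probability distribution, and its moments up to degree $N$ are those of the uniform distribution on $\{0,1\}^\ell$, whatever $s$ is.

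With $\ell+1$ further variables $b'$, define
$$Z(b,b'):=W(b)-R\sum_ib_i'.$$
Property i) is clear. Given an integer $z$ with $|z|<R$, draw $b$ from the distribution for the residue of $z$. Then $t=(W(b)-z)/R$ is an integer in $[0,\ell+1]$. Draw $b'$ uniformly among the binary vectors with $t$ ones, so that $Z=z$.

Given $b$, a product of $i$ distinct entries of $b'$ has mean $\binom ti/\binom{\ell+1}i$, which is a polynomial of degree $i$ in $t$. A polynomial of degree $r\le N$ in $(b,b')$ therefore averages over $b'$ to a polynomial of degree $r$ in $(b,z)$. The moments of $b$ up to degree $N$ do not depend on $z$. Averaging over $b$ thus leaves a polynomial of degree $r$ in $z$. ∎
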